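# A short analysis of greedy active learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Dasgupta's theorem that greedy active learning uses at most $4\ln(1/\pi_{\min})$ times the optimal expected number of labels, where $\pi_{\min}$ is the smallest probability of a hypothesis. The proof counts one set of pairs in two ways and integrates the resulting inequality. With a few more lines, it also gives the best possible leading constant.

## 1 Introduction

When labels are expensive, a learner with a pool of unlabeled points has to decide which ones are worth asking about. The usual advice is to choose the point that divides the surviving hypotheses most evenly. Dasgupta [6] justified this advice for any pool and any distribution $\pi$ over target hypotheses:

> If some strategy identifies the target with $Q^*$ labels on average, then the greedy strategy does so with at most $4Q^*\ln(1/\pi_{\min})$.

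A toy example suggests where the logarithm comes from. Take $n=2^k$ equally likely threshold functions on the line. The greedy learner performs binary search, and the lighter sides of its successive splits have masses $1/2,1/4,\ldots,1/n$. It passes through $\log_2 n$ scales and spends one label on each.

### Measuring progress

The proof in [6] follows the mass of the version space, which in this example is halved at every step. In general that mass may hardly move: if the target has probability $0.99$, it never falls below $0.99$. The proof therefore needs a separate argument for version spaces dominated by one hypothesis, and an induction to combine the two cases.

We follow the mass of the *lighter side of the greedy split*. This always lies between $\pi_{\min}$ and $1/2$, and it turns out that the learner spends $O(Q^*)$ labels, on average, at each of its scales. Dominant hypotheses need no special treatment.

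### Relation to other proofs

The simplest earlier analysis that we know is that of Adler and Heeringa [1], for uniform $\pi$. From it we take the idea of counting pairs of hypotheses. The idea of halting the greedy learner at a threshold is used by Esfandiari, Karbasi and Mirrokni [7]. Our observation is that, when the two are combined, the entire comparison with the optimal strategy becomes one union bound. There is no induction, case analysis, monotonicity lemma or appeal to set cover. Section 5 makes the comparison in more detail.

## 2 Preliminaries

Let $\widehat H$ be a finite set of distinct binary labelings of a finite pool of points. Let $\pi$ be a distribution over $\widehat H$, with $\pi_{\min}=\min_h\pi(h)$. We assume $\pi_{\min}>0$, since otherwise the bound asserts nothing.

A *query tree* $T$ is a binary tree with a pool point at each internal node. A hypothesis traces a path from the root by supplying the labels of these points, and distinct hypotheses must arrive at distinct leaves. Writing $d_T(h)$ for the number of queries on the path of $h$, the expected number of labels is

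$$Q(T,\pi)=\sum_{h\in\widehat H}\pi(h)\,d_T(h).$$

Let $T^*$ be a tree attaining the minimum value $Q^*$. A randomized strategy is a mixture of trees, so it cannot do better.

## 3 Main result

A point $x$ splits a version space $S\subseteq\widehat H$ into two sides, $S_x^+$ and $S_x^-$, according to the label given to $x$. Define the *balance* of $S$ to be

$$b(S)=\max_x\,\min\{\pi(S_x^+),\pi(S_x^-)\}.$$

> **Greedy strategy.** Start with $S=\widehat H$. While $|S|>1$, query a point attaining $b(S)$, breaking ties arbitrarily, and replace $S$ by the side that agrees with the answer.

Call the resulting tree $T_G$.

**Theorem 1 (Dasgupta [6, Theorem 3])** *For every $\widehat H$ and $\pi$,*

$$Q(T_G,\pi)\;\le\;4\,Q^*\ln\frac1{\pi_{\min}}.$$

The complete proof is in Section 4.3.

## 4 Analysis of the greedy learner

### 4.1 A lower bound

We first record how far the constant $4$ could possibly be reduced.

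**Claim 2** *For every $c<1$ there are instances, with $\pi_{\min}$ arbitrarily small, on which $Q(T_G,\pi)>c\,Q^*\ln(1/\pi_{\min})$.*

The construction is in the appendix and plays no part in the proof of Theorem 1. Corollary 4 will match it.

### 4.2 Upper bound: overview

Suppose we halt the greedy learner as soon as the balance is at most $t$, and ask which pairs of hypotheses it has yet to tell apart. Their total weight cannot be large. The optimal tree separates all of them, although each of its queries now splits off mass at most $t$. On the other hand, every greedy query of balance at most $t$ separates some of these pairs, and no pair is separated twice. This limits the cost of such queries, and it only remains to add up over $t$.

### 4.3 Upper bound: details

Identify each node of $T_G$ with its version space. Leaves have balance zero. An internal node $S$ contains two hypotheses, which disagree on some point, so

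$$\pi_{\min}\;\le\; b(S)\;\le\;\pi(S)/2\;\le\;1/2. \tag{1}$$

All sums over $S$ below range over the internal nodes of $T_G$. The query at $S$ is made with probability $\pi(S)$, so $Q(T_G,\pi)=\sum_S\pi(S)$.

**Lemma 3** *For every $t>0$,*

$$\sum_{S:\ b(S)\le t} b(S)\,\bigl(\pi(S)-b(S)\bigr)\;\le\;t\,Q^*.$$

*Proof.* Cut each root-to-leaf path of $T_G$ at its first node of balance at most $t$. These nodes, which we call *cells*, partition $\widehat H$. Give each unordered pair $\{g,h\}$ of distinct hypotheses the weight $\pi(g)\pi(h)$, and let $W$ be the total weight of the pairs that lie within a cell. We show that $W$ is between the two sides of the inequality.

The pairs with one member in each child of $S$ have total weight $b(S)(\pi(S)-b(S))$, and different nodes $S$ give disjoint sets of pairs. If $b(S)\le t$, then $S$ is a cell or a descendant of one, so its pairs count toward $W$. Hence the left-hand side is at most $W$.

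Now take any pair within a cell $C$. Its two paths in $T^*$ fork at some query $x$, so it has one member in $C_x^+$ and one in $C_x^-$. Since $b(C)\le t$, the lighter of these sides (say $C_x^+$ in case of a tie) has mass at most $t$. Charge the weight of the pair to its member on the other side. A hypothesis $h$ is then charged at most $\pi(h)\,t$ for each query on its path in $T^*$. Hence $W\le\sum_h\pi(h)\,t\,d_{T^*}(h)=t\,Q^*$. ∎

*Proof of Theorem 1.* Divide the inequality of Lemma 3 by $t^2$ and integrate over $\pi_{\min}\le t\le1$. The term for $S$ is present when $b(S)\le t\le 1$, and $\int_{b(S)}^1 dt/t^2=(1-b(S))/b(S)$. Therefore

$$\sum_S\bigl(\pi(S)-b(S)\bigr)\bigl(1-b(S)\bigr)\;\le\;Q^*\ln\frac1{\pi_{\min}}. \tag{2}$$

By (1), the first factor in each term is at least $\pi(S)/2$ and the second is at least $1/2$. So the left-hand side is at least $Q(T_G,\pi)/4$. ∎

### 4.4 The best leading constant

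The factor $4$ was lost in the very last step, and a standard entropy calculation recovers it. Let $\mathbf H$ denote entropy in bits, and write $\mathbf H(p)$ for the entropy of a coin with bias $p$.

**Corollary 4** *For every $\widehat H$ and $\pi$,*

$$Q(T_G,\pi)\;\le\;Q^*\ln\frac1{\pi_{\min}}+\mathbf H(\pi)\;\le\;Q^*\Bigl(1+\ln\frac1{\pi_{\min}}\Bigr).$$

*Proof.* Each term in (2) is at least $\pi(S)-2b(S)$, so $Q(T_G,\pi)\le Q^*\ln(1/\pi_{\min})+2\sum_S b(S)$. By concavity, $\mathbf H(p)\ge2p$ on $[0,1/2]$. The chain rule, applied to the successive answers in $T_G$, then gives

$$\mathbf H(\pi)=\sum_S\pi(S)\,\mathbf H\!\left(\frac{b(S)}{\pi(S)}\right)\;\ge\;2\sum_S b(S).$$

Finally, the paths of $T^*$ form a binary prefix code for $\widehat H$, and any such code has expected length at least $\mathbf H(\pi)$ [5, Chapter 5]. ∎

## 5 Related work

Logarithmic guarantees for greedy splitting go back to Kosaraju, Przytycka and Borgstrom [10]. We group the later analyses by technique.

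### Induction on the version space

Dasgupta [6] shows that the expected mass eliminated by a query is monotone in the version space. One induction then gives a lower bound on the optimal cost, in terms of collision probability. A second induction bounds the greedy cost, with a separate case for a dominant hypothesis. Guillory and Bilmes [9] extend this plan to queries with costs and several outcomes. Our inequality $W\le tQ^*$ is a relative of Lemma 7 of [6], with a direct count in place of the induction and the monotonicity lemma.

### Accounting by pairs

Adler and Heeringa [1] obtain the ratio $1+\ln|\widehat H|$ for uniform $\pi$. They spread the cost of each greedy node over the pairs it separates, and regroup these pairs by the node of $T^*$ that separates them. They bound the price of each pair using the intersections of its greedy node with the two children of its optimal node. Lastly, they order the pairs along greedy paths to obtain harmonic sums.

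Weights can be carried through that argument, so we do not claim that the ratio in Corollary 4 is beyond earlier methods. What Lemma 3 removes is the prices, the intersections of nodes from the two trees, and the ordering along paths.

Chakaravarthy et al. [3] also use pair accounting, for general distributions and multiway queries.

### Thresholds and scales

Golovin and Krause [8] claimed the ratio $1+\ln(1/\pi_{\min})$ as a consequence of adaptive submodularity. A gap in their general theorem was found in [12], and their corrected version gives the square of this ratio.

Esfandiari, Karbasi and Mirrokni [7] restore a single logarithm. They halt the greedy policy at a threshold, run the optimal policy after it, and solve a recurrence for the remaining utility. Al-Thani, Cui and Nagarajan [2] instead integrate over time the probability that a policy has not finished. Both theorems are far more general than ours. To apply them here, one must also construct a utility function and prove it adaptive submodular.

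Li, Liang and Mussmann [11] group greedy nodes by the mass of the lighter side, as we do. They combine an entropy argument, similar to that in Corollary 4, with reductions to min-sum set cover and set cover. Their proof is much longer, but it gives the stronger ratio $O(\log|\widehat H|/\log Q^*)$ for uniform $\pi$.

### Other querying rules

Cicalese et al. [4], Zhuo and Nagarajan [14], and Szyfelbein [13] obtain simple analyses by designing other algorithms. Their guarantees concern those algorithms, and so do not give Theorem 1.

## 6 Promising directions

Lemma 3 allows a cost of $O(Q^*)$ for every factor of two in the balance. For uniform $\pi$, the bound of [11] amounts to paying $O(Q^*)$ only for every factor of $Q^*$. Can this also be read off from a single count, perhaps with different weights on the pairs?

## 7 Appendix: proof of Claim 2

We widen the two-column example of [6, Claim 5] to $k$ columns, in the manner of the standard bad example for greedy set cover.

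Fix $k\ge2$ and $n\ge 1$, and put $\rho=1-1/k$. The pool has column points $c_1,\ldots,c_k$ and row points $r_1,\ldots,r_n$. Hypothesis $h_0$ is negative everywhere and has mass $\rho$. For $1\le i\le k$ and $1\le j\le n$, hypothesis $h_{ij}$ is positive exactly on $c_i$ and $r_j$. The $h_{ij}$ share the remaining mass $1/k$, with $\pi(h_{ij})$ proportional to $\rho^{j-1}$. Since $\sum_{j=1}^n\rho^{j-1}<k$, we have $\pi_{\min}\ge\rho^n/k^3$, and so

$$\ln\frac1{\pi_{\min}}\;\le\;3\ln k+\frac n{k-1}.$$

Suppose the target is $h_0$ and the greedy learner has so far queried $r_1,\ldots,r_{j-1}$. Because $\pi(h_0)\ge1/2$, it next chooses the query whose positive side is heaviest. Of the mass in rows $j,\ldots,n$, each column holds exactly a $1/k$ fraction, while row $j$, the heaviest row, holds more. So it queries $r_j$. It thus spends $n$ labels on $h_0$, and $Q(T_G,\pi)\ge\rho n$.

Another strategy begins by querying all $k$ columns. If none is positive, the target is $h_0$. Otherwise, which happens with probability $1/k$, it queries the rows in order until one is positive. Each row query succeeds with conditional probability above $1/k$, so at most $k$ of them are needed on average. Hence $Q^*\le k+1$, and

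$$\frac{Q(T_G,\pi)}{Q^*\ln(1/\pi_{\min})}\;\ge\;\frac{\rho n}{(k+1)\bigl(3\ln k+n/(k-1)\bigr)}\;\longrightarrow\;\frac{(k-1)^2}{k(k+1)}\qquad\text{as }n\to\infty.$$

The limit exceeds $c$ once $k$ is large enough, and $\pi_{\min}\to0$ as $n\to\infty$. ∎
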